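# A Direct Convergence Proof for Approximate Newton Methods for Nonsmooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Chang showed that the generalized Newton method for a locally Lipschitz equation remains locally superlinearly convergent when its matrix is replaced by a uniformly consistent approximation whose parameter tends to zero. The function is assumed semismooth at the solution, with a nonsingular generalized Jacobian there. We prove their theorem directly from the limit definition of semismoothness. Along a subsequence, the rescaled Newton step tends to the exact Newton step of a linear equation, so its relative error tends to zero. Neither the theory of directional derivatives nor estimates for inverse matrices are needed. The same argument covers the $\epsilon$-generalized Jacobian method and its averaged variant when $\epsilon$ is of smaller order than the distance to the solution.

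**Key Words.** Semismooth equations, approximate Newton methods, superlinear convergence, generalized Jacobians, compactness.

## 1. Introduction

Let $F:R^n\to R^n$ be a locally Lipschitz function, and let $x^*$ solve
$$F(x)=0. \tag{1}$$

Kummer (Ref. 1) and Qi and Sun (Ref. 2) extended the Newton method to such equations. In Ref. 2, the derivative is replaced by an element of the Clarke generalized Jacobian $\partial F$ (Ref. 3). Local superlinear convergence is obtained when $\partial F(x^*)$ is nonsingular and $F$ is semismooth at $x^*$, a notion which goes back to Mifflin (Ref. 4).

Xu and Chang (Ref. 5) considered the iteration
$$x_{k+1}=G(x_k,s_k),\qquad G(x,s)\equiv x-J(x,s)^{-1}F(x), \tag{2}$$
where the distance from $J(x,s)$ to $\partial F(x)$ tends to zero with $s$, uniformly in $x$. Their main result (Theorem 2.1, Ref. 5) makes the same assumptions on $F$ as Ref. 2. It states that $G$ is well defined near $(x^*,0)$ and reduces the error by a factor which tends to zero as $(x,s)\to(x^*,0)$.

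The shortest earlier argument known to us is the one based on Newton maps; see Klatte and Kummer (Ref. 6) for a survey. For (2), it consists in taking $V\in\partial F(x)$ nearest to $J=J(x,s)$ and writing
$$\|G(x,s)-x^*\|\le\|J^{-1}\|\,\big[\|J-V\|\,\|x-x^*\|+\|F(x)-V(x-x^*)\|\big].$$
The work lies in bounding $\|J^{-1}\|$ and in showing that the last term is $o(\|x-x^*\|)$. The latter property is now often built into the definition of semismoothness (see, e.g., Ref. 7). Under the original definition, which is the hypothesis of Ref. 5, it has to be proved. The usual route then passes through five results:

- (a) the directional derivative $F'(x^*,h)$ exists (Proposition 2.1, Ref. 2);
- (b) $F(x^*+h)-F'(x^*,h)=o(\|h\|)$ (Shapiro, Ref. 8);
- (c) $Vh-F'(x^*,h)=o(\|h\|)$ for $V\in\partial F(x^*+h)$ (Theorem 2.3, Ref. 2);
- (d) the elements of $\partial F(x)$ have uniformly bounded inverses near $x^*$ (Proposition 3.1, Ref. 2);
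- (e) a similar bound holds for $J(x,s)$, by the Banach perturbation lemma.

All five are used in Ref. 5. The comparison of semismoothness with Newton maps by Gfrerer and Outrata (Corollary 3.8, Ref. 9) also relies on (b) and (c).

In this paper, we replace (a)–(e) by one passage to the limit. We choose a subsequence along which the normalized errors tend to a vector $h$ and, at the same time, the iteration matrices tend to a matrix $V$. Semismoothness forces the normalized residuals to tend to $Vh$. The normalized new errors therefore tend to $h-V^{-1}Vh=0$.

The individual devices are known. Subsequences of directions and of matrices are used separately in Ref. 2 to prove (c) and (d); see also Proposition 3.2 of Ref. 9. Integration along almost every line is the device behind the Clarke mean-value theorem (Proposition 2.6.5, Ref. 3), and it plays here the role of the mean-value arguments of Refs. 2 and 4. Our contribution is to take the two limits together in the Newton step itself, which makes the intermediate theory unnecessary.

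In Section 2, we prove the main theorem of Ref. 5 and its corollary. Apart from elementary convexity and Lebesgue integration, the only result quoted is the Rademacher theorem. In Section 3, we recover the convergence theorems of Ref. 5 for particular iteration matrices.

## 2. General Approximate Newton Step

### 2.1. Notation

Vectors carry the Euclidean norm, and the space $L(R^n)$ of $n\times n$ matrices carries the induced norm. We write $\operatorname{dist}[A;K]$ for the distance from a matrix $A$ to a set $K$ of matrices, and we call $K$ nonsingular if all its elements are. As in Ref. 5, $S(x,\delta)$ is an open ball in $R^n$ and $N(0,\gamma)$ is a closed ball in the parameter space $R^l$. The Jacobian is denoted by $\nabla F$, and $D_F$ is the set on which it exists. An iteration is stopped if it reaches $x^*$.

### 2.2. Basics

The function $F$ is always locally Lipschitz. The Rademacher theorem states that the Borel set $D_F$ then has a complement of measure zero. By definition, $\partial F(x)$ is the convex hull of all limits of sequences $\nabla F(y_i)$ with $y_i\in D_F$ and $y_i\to x$. Since $\nabla F$ is locally bounded, $\partial F(x)$ is nonempty and compact. It contains $\nabla F(x)$ when $x\in D_F$.

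**Definition 2.1.** See Ref. 2. $F$ is semismooth at $x^*$ if, for each $h\in R^n$, there is a vector $\lambda(h)$ such that
$$V_kh_k\to\lambda(h)\quad\text{whenever}\quad 0<t_k\to0,\quad h_k\to h,\quad V_k\in\partial F(x^*+t_kh_k). \tag{3}$$

We need two standard facts, valid for every locally Lipschitz function. We include their proofs.

**Lemma 2.1.** See Proposition 2.6.2, Ref. 3. If $x_k\to x^*$ and $V_k\in\partial F(x_k)$, then $\operatorname{dist}[V_k;\partial F(x^*)]\to0$.

*Proof.* Let $\epsilon>0$ and $K=\{A:\operatorname{dist}[A;\partial F(x^*)]\le\epsilon\}$. The Jacobians near $x^*$ are bounded, and all their cluster values at $x^*$ lie in $\partial F(x^*)$. Hence, $K$ contains all Jacobians taken in some open ball about $x^*$. Being closed and convex, $K$ contains $\partial F(x)$ for every $x$ in that ball. □

**Lemma 2.2.** For almost every $d\in R^n$,
$$[F(x^*+td)-F(x^*)]/t=\int_0^1\nabla F(x^*+\tau td)\,d\;\mathrm d\tau,\qquad\forall t>0, \tag{4}$$
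the integrand being defined for almost every $\tau$.

*Proof.* For each $r>0$, we have $x^*+rd\in D_F$ for almost every $d$. By the Fubini theorem, almost every $d$ satisfies $x^*+rd\in D_F$ for almost every $r>0$. For such $d$, (4) says that the Lipschitz function $\tau\mapsto F(x^*+\tau td)$ is the integral of its derivative. □

### 2.3. Convergence Theorem

**Definition 2.2.** See Ref. 5. Let $D\subset R^n$, and let $0$ be a limit point of $D_l\subset R^l$. A map $J:D\times D_l\to L(R^n)$ is a consistently approximated Jacobian (CAJ) of $F$ in $D$ if, for each $\epsilon>0$, there is $\gamma>0$ such that
$$\operatorname{dist}[J(x,s);\partial F(x)]\le\epsilon,\qquad\forall x\in D,\ s\in D_l\cap N(0,\gamma). \tag{5}$$

Condition (5) is formula (15) of Ref. 5. The uniformity in $x$ is not spelled out in the definition given there, but it is how that definition is used in the proofs. Example 2.1 below shows that the theorem is false without it.

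**Theorem 2.1.** Let $F(x^*)=0$, where $F$ is semismooth at $x^*\in D$ and $\partial F(x^*)$ is nonsingular. Let $J$ be a CAJ of $F$ in $D$. Then, there are $\delta,\gamma>0$ such that, for all $x\in D\cap S(x^*,\delta)$ and $s\in D_l\cap N(0,\gamma)$, the matrix $J(x,s)$ is nonsingular and
$$\|G(x,s)-x^*\|\le u(x,s)\|x-x^*\|,\qquad\text{where}\quad\lim_{x\to x^*,\,s\to0}u(x,s)=0. \tag{6}$$

*Proof.* Translate so that $x^*=0$. Put $u(x,s)=\infty$ if $J(x,s)$ is singular, and $u(x,s)=\|G(x,s)\|/\|x\|$ otherwise, with $0/0=0$. Both assertions follow if $u\to0$. So, it suffices to show that every sequence $(x_k,s_k)\to(0,0)$ in $D\times D_l$ has a subsequence along which $u\to0$.

Write $J_k=J(x_k,s_k)$ and $x_k=t_kh_k$, with $t_k\ge0$ and $\|h_k\|=1$. By (5), there are $V_k\in\partial F(x_k)$ with $J_k-V_k\to0$. By Lemma 2.1 and compactness, we may pass to a subsequence such that
$$h_k\to h,\qquad V_k\to V\in\partial F(0).$$
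Then, $J_k$ tends to the nonsingular matrix $V$, so $J_k^{-1}$ exists for large $k$ and tends to $V^{-1}$. If $t_k=0$ infinitely often, we are done. Otherwise, we may assume that all $t_k>0$, and (3) gives
$$\lambda(h)=\lim V_kh_k=Vh. \tag{7}$$

Choose vectors $d_k\to h$ for which (4) holds. Since $d_k-h_k\to0$ and $F$ is Lipschitz near $0$,
$$F(x_k)/t_k=F(t_kd_k)/t_k+o(1)=\int_0^1\nabla F(\tau t_kd_k)\,d_k\;\mathrm d\tau+o(1)\to\lambda(h). \tag{8}$$
Indeed, the integrands are uniformly bounded and, by (3), they tend to $\lambda(h)$ for almost every $\tau$. From (7) and (8),
$$G(x_k,s_k)/t_k=h_k-J_k^{-1}F(x_k)/t_k\to h-V^{-1}Vh=0. \tag{9}$$
Thus, $u(x_k,s_k)\to0$. □

**Corollary 2.1.** In Theorem 2.1, let $D$ be a neighborhood of $x^*$. Let $\rho:D\to[0,\infty)$ be continuous at $x^*$, with $\rho(x^*)=0$. Then, for every $x_0$ close enough to $x^*$ and every choice of $s_k\in D_l$ with $\|s_k\|\le\rho(x_k)$, the iteration (2) is well defined, at least halves the error at each step, and converges to $x^*$ superlinearly. In particular, this holds for $s_k=g(x_k)$, where $g:D\to D_l$ is continuous and $g(x^*)=0$.

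*Proof.* By (6), there is a ball $S(x^*,\delta)\subset D$ on which $J(x,s)$ is nonsingular and $u(x,s)\le1/2$ whenever $s\in D_l$ and $\|s\|\le\rho(x)$. Iterates starting in this ball stay in it, and their errors are at least halved at each step. Hence, $x_k\to x^*$ and $s_k\to0$, so $u(x_k,s_k)\to0$. For the last statement, take $\rho=\|g\|$. □

**Remark 2.1.** These two statements give Theorem 2.1 and Corollary 2.1 of Ref. 5. The assumption $0\in D_l$ made there is not needed. Moreover, (5) was used only to ensure that $\operatorname{dist}[J(x_k,s_k);\partial F(x_k)]\to0$ along every sequence $(x_k,s_k)\to(x^*,0)$.

**Example 2.1.** Consistency at each fixed $x$ is not sufficient. Take $D=D_l=R$ and $F(x)=x$. Let $J(x,s)=0$ if $s=x\ne0$, and let $J(x,s)=1$ otherwise. For each $x$, we have $J(x,s)=\nabla F(x)$ for all small $s$. Yet, $J$ is singular at points arbitrarily close to $(0,0)$.

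## 3. Particular Approximation Methods

Throughout this section, $F(x^*)=0$, $F$ is semismooth at $x^*$, and $\partial F(x^*)$ is nonsingular.

### 3.1. Finite Differences

Let $e_j$ be the $j$th coordinate vector, and let $J(x,s)$ have the columns $[F(x+se_j)-F(x)]/s$. The hypotheses of Theorem 3.1 of Ref. 5 include that this matrix approaches $\partial F(x)$ as $s\to0$, uniformly for $x$ near $x^*$. Under that assumption, $J$ is a CAJ. Corollary 2.1, with $\rho(x)=C\|F(x)\|$ for a constant $C>0$, then gives local superlinear convergence for nonzero increments satisfying $|s_k|\le C\|F(x_k)\|$.

### 3.2. $\epsilon$-Generalized Jacobians

Let $\partial_\epsilon F(x)$ be the closed convex hull of the union of the sets $\partial F(y)$ with $\|y-x\|\le\epsilon$. It contains the $\epsilon$-generalized Jacobian of Ref. 5, which is defined without the closure. Fix a function $E:[0,\infty)\to[0,\infty)$ with
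$$E(0)=0,\qquad E(t)/t\to0\quad\text{as }t\downarrow0. \tag{10}$$
A selection from $\partial_\epsilon F(x)$ need not be a CAJ, but it has the two properties which led to (9).

**Lemma 3.1.** Let $x_k=x^*+t_kh_k$, with $0<t_k\to0$ and $h_k\to h$, and let $U_k\in\partial_{E(t_k)}F(x_k)$. Then,
$$\operatorname{dist}[U_k;\partial F(x^*)]\to0,\qquad U_kh\to\lambda(h).$$

*Proof.* The function
$$\phi(U)\equiv\operatorname{dist}[U;\partial F(x^*)]+\|Uh-\lambda(h)\|$$
is convex and continuous, so it has the same supremum on a set and on the closed convex hull of that set. Thus, there are $y_k$ and $W_k\in\partial F(y_k)$ with
$$\|y_k-x_k\|\le E(t_k),\qquad\phi(U_k)\le\phi(W_k)+1/k.$$
By (10), $y_k=x^*+t_kh_k'$ with $h_k'\to h$. By Lemma 2.1, $\operatorname{dist}[W_k;\partial F(x^*)]\to0$, so $W_k$ is bounded. Therefore, (3) gives $W_kh=W_kh_k'+o(1)\to\lambda(h)$. Hence, $\phi(W_k)\to0$, and so $\phi(U_k)\to0$. □

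**Theorem 3.1.** See Theorem 3.2, Ref. 5. Under the assumptions of this section and (10), the iteration
$$x_{k+1}=x_k-U_k^{-1}F(x_k),\qquad U_k\in\partial_{E(\|x_k-x^*\|)}F(x_k),$$
is well defined and converges to $x^*$ superlinearly, for every $x_0$ close enough to $x^*$ and every choice of the $U_k$.

*Proof.* Let $x^*=0$. Take any points $x_k=t_kh_k$ with $0<t_k\to0$ and $\|h_k\|=1$, not necessarily iterates, and any $U_k\in\partial_{E(t_k)}F(x_k)$. By compactness and Lemma 3.1, along a subsequence,
$$h_k\to h,\qquad U_k\to V\in\partial F(0),\qquad Vh=\lambda(h).$$
The limit (8) does not involve the iteration matrices. Hence, along this subsequence, $U_k$ is eventually nonsingular and (9) holds with $U_k$ in place of $J_k$.

Since the sequences were arbitrary, for each $\eta>0$ there is $\delta>0$ such that, if $0<\|x\|<\delta$, every $U\in\partial_{E(\|x\|)}F(x)$ is nonsingular and satisfies
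$$\|x-U^{-1}F(x)\|\le\eta\|x\|.$$
Taking $\eta=1/2$ gives convergence, and letting $\eta\to0$ shows that it is superlinear. □

Finally, consider the average
$$F_\epsilon(x)\equiv(2\epsilon)^{-n}\int_{[-\epsilon,\epsilon]^n}F(x+y)\,\mathrm dy,\qquad\epsilon>0,$$
which Xu and Chang adapted from Mayne and Polak (Ref. 10).

**Corollary 3.1.** See Theorem 3.3, Ref. 5. If, in addition, $E(t)>0$ for $t>0$, the conclusion of Theorem 3.1 holds for $U_k=\nabla F_{E(\|x_k-x^*\|)}(x_k)$.

*Proof.* Fix $x$ and $\epsilon$. The quotient
$$\|F(x+y+z)-F(x+y)-\nabla F(x+y)z\|/\|z\|$$
is uniformly bounded for small $z\neq0$ and almost every $y$ in the cube, and it tends to zero with $z$ for almost every $y$. By bounded convergence, $\nabla F_\epsilon(x)$ exists and equals the average of $\nabla F(x+y)$ over the cube. These Jacobians lie in the closed convex set $\partial_{\sqrt n\,\epsilon}F(x)$, and hence so does their average. Apply Theorem 3.1 with $\sqrt n\,E$ in place of $E$. □
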